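\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{procedure}{Procedure}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Private Fine-tuning under Approximate Neural Collapse:\\ Minimax Rates with Correlated Feature Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{WZSW} studied private training of the last layer when each $p$-dimensional feature differs from its Neural Collapse position by a symmetric random shift of $\ell_\infty$ norm at most $\beta$. Write $s=\beta^2p$. To reach misclassification error $\gamma$ under $\rho$-zCDP, their bound for NoisyGD requires on the order of $(1+s)\sqrt{\log(1/\gamma)/\rho}+s^2\log(1/\gamma)$ samples.

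We remove the quadratic term. For shifts orthogonal to the class mean, the case treated in their proofs, an efficient algorithm needs only $O\big((1+s)\sqrt{\log(1/\gamma)/\min\{\rho,1\}}+\log(1/\gamma)\big)$ samples, however the coordinates of the shift are correlated. For $s\ge3$, $\rho\le1$ and large dimension, we show that this is optimal up to a universal constant among all private algorithms. If the shift is bounded in Euclidean norm instead, it is optimal for every $\rho$, and also without privacy. A shift component of size $b\le1/2$ along the class mean costs a further $b^2s^2\log(1/\gamma)$ samples, which is again optimal for small $\gamma$. The upper bound extends to many imbalanced classes.
\end{abstract}

\section{Introduction}

Training only the last layer of a publicly pre-trained network is one of the most successful methods in private deep learning \citep{De}. \citet{WZSW} explained this success through Neural Collapse \citep{PHD}, the tendency of last-layer features to cluster around one point per class. In their binary model, a feature $x\in\R^p$ with label $y\in\{\pm1\}$ satisfies $yx=\mu+v$, where $\mu$ is a unit vector and $v$ is a symmetric random shift with $\|v\|_\infty\le\beta$. With $s=\beta^2p$, their main theorem (Section 3.1.1 there) bounds the error of one step of noisy gradient descent (NoisyGD) on $n$ samples by
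\begin{equation}\label{eq:old}
\exp\left(-\frac{n^2\rho}{2(1+s)^2}\right)+\exp\left(-\frac{n}{8(s^2+s/3)}\right).
\end{equation}

This is a strong guarantee when $s\le1$. However, the values they report for a vision transformer, $\beta\approx0.1$ and $p=768$, already give $s>1$. For large $s$, the second term of \eqref{eq:old} is small only if $n\gg s^2$. They improve this term when the coordinates of $v$ are independent, and their analysis of multiple iterations requires $s<1$. Two questions remain.
\begin{enumerate}
\item \emph{Can the quadratic dependence on $\beta^2p$ be avoided when the coordinates of the shift are correlated?}
\item \emph{What is the smallest error that any private algorithm can achieve in this model?}
\end{enumerate}

\subsection{Contributions of this paper}

We answer the first question affirmatively, and we answer the second in high dimension. Table~\ref{tab} compares the sample complexities.

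\begin{itemize}
\item For shifts orthogonal to $\mu$, we give an efficient private algorithm with error at most
\[
C\exp\left(-\frac{c\,n^2\min\{\rho,1\}}{(1+s)^2}\right)+Ce^{-cn}
\]
(Theorem~\ref{thm:upper}). The second term no longer involves $\beta$ or $p$. The algorithm is a regularized Huber regression with randomized targets. A change of algorithm is necessary, since the second term of \eqref{eq:old} is sharp for one-step NoisyGD (Proposition~\ref{prop:onestep}).

\item We prove matching lower bounds, which apply also to algorithms that output nonlinear classifiers (Theorem~\ref{thm:lower}). No logarithmic factor separates the two sides (Corollary~\ref{cor:tight}).

\item We determine the effect of a shift component along $\mu$. This component is the only cause of a quadratic term in the sample complexity.

\item We extend the upper bound to $K$ imbalanced classes with class-dependent shifts (Corollary~\ref{cor:multi}).
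\end{itemize}

\begin{table}[htb]
\centering\small
\begin{tabular}{l|l|l}
\toprule
Result & Assumption on the shift & Sample complexity\\
\midrule
\citet{WZSW}, from \eqref{eq:old} & symmetric, $b=0$ & $O(s\sqrt{L/\rho}+s^2L)$\\
\citet{WZSW} & also independent coordinates & $O(s\sqrt{L/\rho}+\beta^4pL)$\\
\citet{NUZ}, $(\varepsilon,\delta)$-DP & $b\le1/2$ & $\widetilde O(s/(\gamma\varepsilon))$\\
\midrule
This paper & symmetric, $b=0$ & $\Theta(s\sqrt{L/\rho}+L)$\\
This paper & symmetric, $b\le1/2$ & $\Theta(s\sqrt{L/\rho}+L+b^2s^2L)$\\
\bottomrule
\end{tabular}
\caption{Samples needed for error $\gamma$, where $s=\beta^2p\ge3$, $L=\log(1/\gamma)$, $|\mu^Tv|\le b$ and $\rho,\varepsilon\le1$. The lower bounds hold under the conditions on $p$ and $\gamma$ in Corollary~\ref{cor:tight}.}
\label{tab}
\end{table}

\section{Preliminaries and Problem Setup}

\paragraph{Symbols and notations.} We write $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive universal constants that may change from line to line. A random vector $v$ is symmetric if $v$ and $-v$ have the same law.

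\paragraph{Differentially private learning.} Two datasets are neighbors if one is obtained from the other by adding a record.

\begin{definition}[zCDP, \citealp{BS}]
An algorithm $\cA$ is $\rho$-zCDP if $D_\alpha(\cA(D)\|\cA(D'))\le\rho\alpha$ for all $\alpha>1$ and all neighbors $D,D'$, where $D_\alpha$ is the R\'enyi divergence. The value $\rho=\infty$ imposes no constraint.
\end{definition}

We use three standard facts from \citet{BS}. Adding $\cN(0,\frac{\Delta^2}{2\rho}I)$ to a statistic of Euclidean sensitivity $\Delta$ gives $\rho$-zCDP. For datasets $j$ steps apart, the definition holds with $j^2\rho$ in place of $\rho$. A bound on $D_\alpha$ is preserved by post-processing and by taking mixtures with common weights.

\paragraph{Approximate Neural Collapse.} Under perfect collapse, the features of class $k$ equal a unit vector $M_k$, and $M_k^TM_l=-1/(K-1)$ for $k\ne l$. For $K=2$ these vectors are $\pm\mu$. They are unknown to the learner.

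\begin{definition}[Feature shift model]
For $s\ge0$ and $0\le b\le1/2$, let $\fD_2(p,s,b)$ be the set of laws of $(x,y)\in\R^p\times\{\pm1\}$ such that $yx=\mu+v$ for some fixed unit vector $\mu$ and some symmetric $v$ with
\[
\|v\|^2\le s\quad\text{and}\quad|\mu^Tv|\le b\quad\text{almost surely}.
\]
Let $\fD_\infty(p,s,b)$ be the subset in which $\|v\|_\infty\le\beta=\sqrt{s/p}$.
\end{definition}

\citet{WZSW} work in $\fD_\infty$ with $\mu=e_1$, so that $|\mu^Tv|\le\beta$, and their proofs take $b=0$. We keep $b$ as a parameter because it affects the rate.

\paragraph{Misclassification error.} The minimax error over a family $\fD$ is
\[
\cR_n(\fD,\rho)=\inf_{\cA}\ \sup_{\mathcal P\in\fD}\ \Pr[f(x)\ne y],\qquad f=\cA(D),\quad D\sim\mathcal P^n,\quad (x,y)\sim\mathcal P.
\]
The infimum is over $\rho$-zCDP algorithms that output a classifier $f:\R^p\to\{\pm1\}$, and the test point is independent of $f$. The sample complexity is the least $n$ with $\cR_n(\fD,\rho)\le\gamma$. Since $\mathrm{sign}(\mu^Tx)$ makes no errors, the error equals the excess risk.

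\paragraph{Margin bounds and mixture models.} Our distributions have normalized margin at least $c(1+s)^{-1/2}$. Private large-margin learners \citep{NUZ,BMS,WZW} therefore reach error $\widetilde O((1+s)/(n\varepsilon))$. This is linear in $s$ but decays only polynomially in $n$. For example, with $\gamma=1/s$ and a constant privacy budget, both this bound and \eqref{eq:old} need about $s^2$ samples, whereas ours needs $O(s\sqrt{\log s})$ when $b=0$.

Without privacy, linear classifiers for two-component mixtures have been studied by \citet{CGB}, \citet{MNS} and \citet{TCFB}, among others. The last of these papers shows how ridge regression suppresses directions of high variance, an effect that our algorithm also uses. In this literature, exponentially small errors rest on light tails of the noise relative to its covariance. We make no such assumption, and we also need an estimator with small sensitivity on every dataset.

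\section{Bounds on misclassification errors in private fine-tuning}\label{sec:upper}

Section~\ref{sec:binary} presents the algorithm and the main bound. Section~\ref{sec:robust} treats perturbed test features and multiple classes. The proofs are in Appendix~\ref{app:upper}.

\subsection{Correlated shift vectors}\label{sec:binary}

Let $R=\sqrt{s+2}$, which bounds the norm of every feature in the model. Let $\psi(t)=\max\{-2,\min\{t,2\}\}$, and let $H(t)=\int_0^t\psi$ be the corresponding Huber loss.

\begin{procedure}[Huber regression with randomized targets]\label{proc}
The public parameters are $n,R,\lambda,\rho$.
\begin{enumerate}
\item For each record, let $z_i$ be the projection of $y_ix_i$ onto the ball of radius $R$.
\item Draw $\tau\sim\mathrm{Unif}[\frac58,\frac78]$ and $g_i\sim\mathrm{Unif}[-1,1]$ independently. Set $m=\tau(1+n/\lambda)$.
\item Run gradient descent from $0$ on
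\[
F(\theta)=\frac12\|\theta\|^2+\lambda\sum_iH\left(m+g_i-\frac{\theta^Tz_i}{\lambda}\right)
\]
until it reaches a point $\widetilde\theta$ with $\|\nabla F(\widetilde\theta)\|\le1/(40R)$.
\item Output $\widehat\theta=\widetilde\theta+\cN\big(0,\frac{9R^2}{2\rho}I_p\big)$.
\end{enumerate}
\end{procedure}

The last step is output perturbation \citep{CMS}. Stopping at a small gradient follows \citet{Iy}.

\begin{theorem}[misclassification error for Procedure~\ref{proc}]\label{thm:upper}
Procedure~\ref{proc} is $\rho$-zCDP on all datasets. Suppose that it receives $n$ independent samples from a law in $\fD_2(p,s,b)$, and that
$\lambda\ge\lambda_0:=900(R^2+nb+nb^2R^2)$. Then it uses $O(n\log(2nR))$ gradient steps, and
\[
\Pr[y\widehat\theta^Tx\le0]\le\cE(n,\rho):=2\exp\left(-\frac{n^2\rho}{8100R^4}\right)+5\exp\left(-\frac{n^2}{1200\lambda R^2}\right)+4\exp\left(-\frac{n}{3200}\right).
\]
For $\lambda=\lambda_0$,
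\begin{equation}\label{eq:new}
\cE(n,\rho)\le C\exp\left(-\frac{c\,n^2\min\{\rho,1\}}{(1+s)^2}\right)+C\exp\left(-\frac{c\,n}{1+b^2s^2}\right).
\end{equation}
Hence the sample complexity for error $\gamma\le1/2$ is
\[
O\left((1+s)\sqrt{\frac{\log(1/\gamma)}{\min\{\rho,1\}}}+(1+b^2s^2)\log\frac1\gamma\right).
\]
\end{theorem}

\paragraph{Remark.} Take $b=0$, $\rho=1$ and $n\ge CL$, where $L=\log(1/\gamma)$. The bound \eqref{eq:old} tolerates $\beta^2p$ of order $\sqrt{n/L}$, and \eqref{eq:new} tolerates order $n/\sqrt L$. The improvement concerns $s>1$; for $s<1$, \citet{WZSW} already give a bound without the second term of \eqref{eq:old}. The value of $b$ need not be known, because $\lambda=n^2/(1200R^2\log(15/\gamma))$ is admissible at the stated sample size.

\paragraph{Why the targets are random.} The minimizer of $F$ is a sum of the $z_i$ with weights in $[-2,2]$, and its sensitivity is of the same order as that of the plain sum. Unlike the plain sum, it can use the weights to cancel shifts that recur in the data. We show that the remaining shift is a Lipschitz function of the signed targets, with a constant of order $\sqrt\lambda$ rather than $\sqrt{ns}$. The variables $g_i$ give those targets Gaussian concentration. They also contain one data-dependent scalar offset, and the variable $\tau$ gives this offset a bounded density. We can then integrate over the offset, where a union bound would lose a logarithm.

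\medskip
No sharper analysis of one-step NoisyGD can give \eqref{eq:new}.

\begin{proposition}[misclassification error for one-step NoisyGD]\label{prop:onestep}
Let $s\ge3$ and $p\ge2$. There is a law in $\fD_\infty(p,s,0)$ on which $\widehat\theta=\sum_iy_ix_i+\cN(0,\sigma^2I_p)$ satisfies $\Pr[y\widehat\theta^Tx\le0]\ge c\exp(-Cn/s^2)$ for all $n$ and $\sigma$.
\end{proposition}

\paragraph{Remark.} \citet{WZSW} list the non-private part of their sample complexity as $p\beta^2\log(1/\gamma)$. Their error bound \eqref{eq:old} yields $p^2\beta^4\log(1/\gamma)$, and Proposition~\ref{prop:onestep} shows that their algorithm needs this many samples. Table~\ref{tab} therefore uses the latter value. For $b=0$ and $s\ge1$, Theorem~\ref{thm:upper} improves on both.

\subsection{Perturbed test features and multiple classes}\label{sec:robust}

Theorem~\ref{thm:upper} follows from a guarantee in each fixed direction.

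\begin{proposition}[accuracy in a fixed direction]\label{prop:dir}
Under the assumptions of Theorem~\ref{thm:upper}, there is a random variable $N$, determined by the training run, with the following property. For each fixed $x$ with $\|x\|\le R$, with probability at least $1-\cE(n,\rho)$,
\[
\frac{3n}8\le N\le2n\qquad\text{and}\qquad|(\widehat\theta-N\mu)^Tx|\le\frac n8 .
\]
\end{proposition}

The error bound thus holds for any test point that is independent of the training run and satisfies $\|x\|\le R$ and $y\mu^Tx\ge1/2$. Its shift may be biased, and may point in a direction never seen in training. We can also train each class separately.

\begin{corollary}[multiple classes]\label{cor:multi}
Suppose that each of $K$ classes has probability at least $\pi_0$. In class $k$, let $x=M_k+v$, where $v$ is symmetric with a law that may depend on $k$, $\|v\|^2\le s$, and $|M_l^Tv|\le b\le1/20$ for all $l$. An efficient $\rho$-zCDP algorithm outputs a linear classifier with error at most $\gamma$ from
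\[
O\left(\frac1{\pi_0}\left[(1+s)\sqrt{\frac{\log(K/\gamma)}{\min\{\rho,1\}}}+(1+b^2s^2)\log\frac K\gamma\right]\right)\quad\text{samples}.
\]
\end{corollary}

\section{Optimality of the bounds}\label{sec:lower}

We now show that each term of \eqref{eq:new} is needed. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[misclassification error for arbitrary algorithms]\label{thm:lower}
Let $s\ge3$, $n\ge1$, $p\ge2$ and $0<\rho\le\infty$.
\begin{enumerate}
\item[(a)] $\cR_n(\fD_\infty(p,s,0),\rho)\ge2^{-n-2}$.
\item[(b)] $\cR_n(\fD_\infty(p,s,b),\rho)\ge\frac cn\exp\big(-Cn/(1+b^2s^2)\big)$ for $0\le b\le1/2$.
\item[(c)] If $p\ge2n+3$, then $\cR_n(\fD_2(p,s,0),\rho)\ge c\exp(-Cn^2/s^2)$.
\item[(d)] If $\rho\le1$ and $p\ge Csn^{10}$, then $\cR_n(\fD_\infty(p,s,0),\rho)\ge c\exp(-Cn^2\rho/s^2)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[sample complexity]\label{cor:tight}
Let $s\ge3$. Assume $\gamma\le c$ if $b=0$, and $\gamma\le cs^{-4}$ if $0<b\le1/2$. Set
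\[
n_*=s\sqrt{\frac{\log(1/\gamma)}{\min\{\rho,1\}}}+(1+b^2s^2)\log\frac1\gamma,
\]
and let $p\ge Cn_*^{11}$. The sample complexity of $\fD_\infty(p,s,b)$ is $\Theta(n_*)$ for all $\rho\le1$. That of $\fD_2(p,s,b)$ is $\Theta(n_*)$ for all $\rho\le\infty$.
\end{corollary}

\paragraph{Remark.} Part (d) starts from a bound on the Fisher information of a private output. That step is a version of the fingerprinting and score attack arguments \citep{BUV,CWZ}, in the form used by \citet{CCV}. Passing from Fisher information to entropy by a log-Sobolev inequality is also known \citep{ALPC}. Two further steps are needed here. We couple the posterior with its reflection to obtain exponentially small lower bounds on the 0-1 loss. We then handle the constraint $\mu^Tv=0$, which makes the model singular, by hiding a correction in a few extra directions.

\paragraph{The role of symmetry.} Symmetry cannot be weakened to $\E v=0$. For $s\ge6$ and centered shifts with $b=0$, every algorithm has worst-case error at least $\frac3{2s}(1-3/s)^n$ (Appendix~\ref{app:plane}). For small $\gamma$ this forces $\Omega(s\log(1/\gamma))$ samples.

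\section{Discussion and future work}

For symmetric shifts orthogonal to the class mean and $\rho\le1$, correlation between coordinates costs only $O(\log(1/\gamma))$ samples beyond the price of privacy. The quadratic term in the earlier bound comes from giving all samples the same weight.

Our constants are large and have not been optimized. The lower bounds show that no better guarantee can depend on $(\beta,p)$ through $\beta^2p$ alone, but they leave open the rate in moderate dimension. For $\rho\gg1$ we have proved optimality for $\fD_2$ only, and the subfamily $\fD_\infty$ may be easier. We also do not know whether multi-step NoisyGD on the logistic loss attains the optimal rate.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proofs of Section \ref{sec:upper}}\label{app:upper}

\subsection{Two lemmas}

Fix $V\in\R^{p\times n}$ with columns $V_i$ of norm at most $R$. For $\xi\in\R^n$, define
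\[
\Pi(\xi)=\mathop{\mathrm{argmin}}_{a\in[-2,2]^n}\ \|a-\xi\|^2+\|Va\|^2/\lambda .
\]
The point $a=\Pi(\xi)$ of the cube is characterized by
\begin{equation}\label{eq:vi}
(a-\xi+V^TVa/\lambda)^T(a'-a)\ge0\quad\text{for all }a'\in[-2,2]^n .
\end{equation}
Equivalently, $a=\psi(\xi-V^TVa/\lambda)$, with $\psi$ applied to each coordinate.

\begin{lemma}\label{lem:pi}
(i) The map $\Pi$ is odd, and $(\Pi(\xi)-\Pi(\xi'))^T(\xi-\xi')\ge0$. The maps $\Pi$ and $\xi\mapsto\xi-\Pi(\xi)$ are $1$-Lipschitz, and $V\Pi$ is $(\sqrt\lambda/2)$-Lipschitz.

(ii) If $\xi$ has independent centered coordinates in $[-2,2]$, then $\E\|\Pi(\xi)-\xi\|^2\le(R^2/\lambda)\,\E\|\xi\|^2$.
\end{lemma}

\begin{proof}
(i) Oddness follows from the definition. Put $\Delta a=\Pi(\xi)-\Pi(\xi')$ and $\Delta\xi=\xi-\xi'$. Adding two instances of \eqref{eq:vi} gives
\[
\|\Delta a\|^2+\|V\Delta a\|^2/\lambda\le\Delta\xi^T\Delta a .
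\]
This implies $\Delta\xi^T\Delta a\ge0$, $\|\Delta a\|\le\|\Delta\xi\|$ and $\|\Delta\xi-\Delta a\|\le\|\Delta\xi\|$. It also gives $\|V\Delta a\|^2/\lambda\le\|\Delta\xi\|\|\Delta a\|-\|\Delta a\|^2\le\|\Delta\xi\|^2/4$.

(ii) We use a leave-one-out stability argument, as in \citet{BE}. Let $u=V\Pi(\xi)$. Taking $a'=\xi$ in \eqref{eq:vi} gives
\[
\|\Pi(\xi)-\xi\|^2\le\frac1\lambda\sum_i\xi_iV_i^Tu .
\]
The vector $u$ is the zero of the map $u\mapsto u-\sum_i\psi(\xi_i-V_i^Tu/\lambda)V_i$, which is the gradient of a $1$-strongly convex function. Replacing $\xi_i$ by $0$ changes this map by at most $R|\xi_i|$ at every point. The new zero $u^{(i)}$ therefore satisfies $\|u-u^{(i)}\|\le R|\xi_i|$. It is independent of $\xi_i$, so
\[
\E[\xi_iV_i^Tu]=\E[\xi_iV_i^T(u-u^{(i)})]\le R^2\,\E\xi_i^2 .\qedhere
\]
\end{proof}

Let $\epsilon_i$ be uniform signs and $g_i\sim\mathrm{Unif}[-1,1]$, all independent. For $t\in\R$, let $\xi_t\in\R^n$ have coordinates $\epsilon_i(t+g_i)$.

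\begin{lemma}\label{lem:conc}
If $t\in[0,1]$ is fixed and $f$ is $\ell$-Lipschitz, then $\Pr[f(\xi_t)-\E f(\xi_t)\ge r]\le\exp(-\pi r^2/(16\ell^2))$ for all $r\ge0$.
\end{lemma}

\begin{proof}
Each coordinate has density at least $1/4$ on its support $[-1-t,1+t]$, so its quantile function is $4$-Lipschitz. Composing with $\Phi$ represents $\xi_t$ as a $\sqrt{8/\pi}$-Lipschitz image of a standard Gaussian vector. An $\ell'$-Lipschitz function of such a vector exceeds its mean by $r$ with probability at most $e^{-r^2/(2\ell'^2)}$ \citep[Theorem 5.6]{BLM}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:dir}}

Since $\|\mu+v\|^2\le1+2b+s\le R^2$, the projection in the procedure has no effect. By symmetry we may write $z_i=\mu+\epsilon_iV_i$, where the signs $\epsilon_i$ are uniform and independent of $V$. We condition on $V$ throughout. Put $w=V^T\mu/\lambda$ and $\kappa=n/\lambda$. Then
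\begin{equation}\label{eq:w}
\sqrt n\,\|w\|\le nb/\lambda\le1/900 .
\end{equation}

\paragraph{Step 1: the minimizer.} Let $\theta$ minimize $F$, and define
\[
a_i=\epsilon_i\,\psi(m+g_i-\theta^Tz_i/\lambda),\qquad N=\epsilon^Ta,\qquad T=m-\theta^T\mu/\lambda .
\]
Then $|N|\le2n$, and $\nabla F(\theta)=0$ reads $\theta=N\mu+Va$. Since $\psi$ is odd,
\[
a=\psi(\xi_T-V^T\theta/\lambda)=\psi(\xi_T-Nw-V^TVa/\lambda).
\]
Together with the definitions of $T$ and $m$, this gives
\begin{equation}\label{eq:fix}
a=\Pi(\xi_T-Nw),\qquad(1+\kappa)\tau=T+\kappa\,\frac Nn+w^Ta .
\end{equation}

\paragraph{Step 2: the range of $T$ and $N$.} Let $\nu(t)=\epsilon^T\Pi(\xi_t)/n$. Since $\xi_t-\xi_{t'}=(t-t')\epsilon$, Lemma~\ref{lem:pi}(i) shows that $\nu$ is nondecreasing on $\R$. By \eqref{eq:w} and \eqref{eq:fix}, both $|N/n-\nu(T)|$ and $|w^Ta|$ are at most $1/450$. Hence
\begin{equation}\label{eq:tau}
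\left|\tau-\frac{T+\kappa\,\nu(T)}{1+\kappa}\right|\le\frac1{450}.
\end{equation}

Fix $t\in\{1/2,1\}$ and let $\bar g=\frac1n\sum_ig_i$. Then $|\nu(t)-t|\le|\bar g|+\|\Pi(\xi_t)-\xi_t\|/\sqrt n$. We have $\E\|\xi_t\|^2\le4n/3$ and $\lambda\ge900R^2$, so Lemma~\ref{lem:pi}(ii) gives $\E\|\Pi(\xi_t)-\xi_t\|\le\sqrt n/25$. By Lemma~\ref{lem:conc}, this norm exceeds $2\sqrt n/25$ with probability at most $e^{-\pi n/10^4}$. By Hoeffding's inequality, $|\bar g|>1/25$ with probability at most $2e^{-n/1250}$. So the event
\[
G=\big\{|\nu(t)-t|\le3/25\text{ for }t=1/2\text{ and }t=1\big\}
\]
has probability at least $1-4e^{-n/3200}$.

Note that $3/25+1/450<1/8$. On $G$, by \eqref{eq:tau} and monotonicity, $T>1$ would force $\tau>7/8$, and $T<1/2$ would force $\tau<5/8$. Thus on $G$,
\[
T\in[1/2,1]\qquad\text{and}\qquad N/n\ge\nu(1/2)-1/450\ge3/8 .
\]

\paragraph{Step 3: $T$ has a bounded conditional density.} Fix $(\epsilon,g)$, and let $\Delta$ denote differences between the solutions for two values of $\tau$. We have $|\Delta N|\le\sqrt n\|\Delta a\|$. The first identity in \eqref{eq:fix} and \eqref{eq:w} then give $\|\Delta a\|\le\sqrt n|\Delta T|+\|\Delta a\|/900$, so $\|\Delta a\|\le\frac{900}{899}\sqrt n|\Delta T|$. The second identity gives
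\[
(1+\kappa)|\Delta\tau|\le\Big(1+\frac{900}{899}\kappa+\frac1{899}\Big)|\Delta T|=\frac{900}{899}(1+\kappa)|\Delta T| .
\]
So $\tau\mapsto T$ is injective, with a $\frac{900}{899}$-Lipschitz inverse. The density of $\tau$ is $4$. Therefore every Borel set $B$, which may depend on $(\epsilon,g)$, satisfies
\begin{equation}\label{eq:dens}
\Pr[T\in B\mid\epsilon,g]\le5\,\mathrm{Leb}(B).
\end{equation}

\paragraph{Step 4: the error in direction $x$.} We decompose
\[
(\widehat\theta-N\mu)^Tx=x^TV\Pi(\xi_T)+x^TV\big(\Pi(\xi_T-Nw)-\Pi(\xi_T)\big)+x^T(\widetilde\theta-\theta)+x^T(\widehat\theta-\widetilde\theta).
\]

For the first term, let $B=\{t\in[1/2,1]:|x^TV\Pi(\xi_t)|>n/30\}$. The function $x^TV\Pi$ is odd and $(R\sqrt\lambda/2)$-Lipschitz. For fixed $t$ the vector $\xi_t$ is symmetric, so $x^TV\Pi(\xi_t)$ has mean zero. Lemma~\ref{lem:conc} gives $\Pr[t\in B]\le2\exp(-\pi n^2/(3600\lambda R^2))$. By \eqref{eq:dens} and Fubini's theorem,
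\[
\Pr[T\in B]\le5\exp\big(-n^2/(1200\lambda R^2)\big).
\]
On $G\cap\{T\notin B\}$, the first term is at most $n/30$ in absolute value.

The absolute value of the second term is at most $\frac12R\sqrt\lambda\cdot2n\|w\|\le nRb\sqrt{n/\lambda}\le n/30$. Strong convexity gives $\|\widetilde\theta-\theta\|\le1/(40R)$, so that of the third is at most $n/40$. The fourth is centered Gaussian with variance at most $9R^4/(2\rho)$. Its absolute value exceeds $n/30$ with probability at most $2\exp(-n^2\rho/(8100R^4))$.

The four bounds sum to $n/8$, and the failure probabilities sum to $\cE(n,\rho)$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

\paragraph{Privacy.} Run the procedure on two neighbors with the same $\tau$, and with the same $g_i$ on their common records. The objectives are $1$-strongly convex, and their gradients differ by at most $2R$ everywhere. Their minimizers are thus within $2R$, and the two values of $\widetilde\theta$ are within $2R+1/(20R)\le3R$. The zCDP inequality holds conditionally on $(\tau,g)$, and hence also for the mixtures.

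\paragraph{Number of steps.} The gradient of $F$ is $(1+nR^2/\lambda)$-Lipschitz, and $\|\nabla F(0)\|\le2nR$. The condition number is at most $1+n/900$, so gradient descent with step size $(1+nR^2/\lambda)^{-1}$ stops after $O(n\log(2nR))$ steps. On a dataset of another size, the step size uses that size. The privacy argument depends only on the stopping rule.

\paragraph{Error.} Condition on the test point and apply Proposition~\ref{prop:dir}. Since $y\mu^Tx\ge1/2$, we have $y\widehat\theta^Tx\ge3n/16-n/8>0$ with probability at least $1-\cE(n,\rho)$. Finally, $2bR^2\le1+b^2R^4$ gives $\lambda_0R^2\le C\big((1+s)^2+n(1+b^2s^2)\big)$, which implies \eqref{eq:new}. \qed

\subsection{Proof of Proposition \ref{prop:onestep}}

Let $\mu=e_1$, let $u=(0,1,\dots,1)/\sqrt{p-1}$, and let $v=\epsilon\sqrt{s/3}\,u$ for a uniform sign $\epsilon$. This law is in $\fD_\infty(p,s,0)$. The score $y\widehat\theta^Tx$ is $n+\frac s3\epsilon\sum_i\epsilon_i$ plus conditionally symmetric noise. It is nonpositive with probability at least $\frac12\Pr[\sum_i\epsilon_i\ge3n/s]$. The claim follows from the standard bound $\Pr[\sum_i\epsilon_i\ge nr]\ge ce^{-Cnr^2}$ for $0\le r\le1$ \citep[see][]{MS}. \qed

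\subsection{Proof of Corollary \ref{cor:multi}}

Let $n_0=\lfloor n\pi_0/2\rfloor$. From each class take a uniformly random subset of $n_0$ records, or all its records if there are fewer. Give them the label $+1$, and run Procedure~\ref{proc} with size parameter $n_0$, the corresponding $\lambda_0$, and budget $\rho/4$. Call the output for class $k$ $\widehat\theta_k$, and predict $\mathrm{argmax}_k\,\widehat\theta_k^Tx$.

An added record affects only one class. The two subsets of that class can be coupled to differ by at most one addition or replacement, that is, by at most two steps. So the algorithm is $\rho$-zCDP.

By a Chernoff bound, each class has at least $n_0$ records, except with total probability $Ke^{-n_0/4}$. Fix a test point $x$ of class $k$ and apply Proposition~\ref{prop:dir} to all $K$ runs. Except with further probability $K\cE(n_0,\rho/4)$, every $l\ne k$ satisfies
\[
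\widehat\theta_k^Tx\ge\Big(\frac38\cdot\frac{19}{20}-\frac18\Big)n_0>\Big(\frac2{20}+\frac18\Big)n_0\ge\widehat\theta_l^Tx ,
\]
because $M_k^Tx\ge19/20$ and $M_l^Tx\le1/20$. Now apply \eqref{eq:new}. \qed

\section{Proofs of Section \ref{sec:lower}}\label{app:lower}

In every construction, $y$ is a uniform sign independent of $z=yx$. The training labels can then be treated as internal randomness of the algorithm. A classifier $f$ has error $\E h(z)$, where
\begin{equation}\label{eq:h}
h(z)=\tfrac12\one\{f(z)=-1\}+\tfrac12\one\{f(-z)=1\},\qquad h(z)+h(-z)=1 .
\end{equation}
Write $\|P\wedge Q\|=\int\min\{dP,dQ\}$ for the overlap of two laws. We use the standard inequalities $\|P\wedge Q\|\ge\frac12(\int\sqrt{dP\,dQ})^2$ and $\|P\wedge Q\|\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ \citep[Section 2.4]{Ts}.

Put a prior on the data distribution. Let $P$ be the resulting law of the training and test points $(z_1,\dots,z_{n+1})$, and let $P^-$ be the law of $(z_1,\dots,z_n,-z_{n+1})$. By \eqref{eq:h}, the average error of any algorithm is
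\begin{equation}\label{eq:flip}
\tfrac12\E_P\,h(z_{n+1})+\tfrac12\E_{P^-}[1-h(z_{n+1})]\ \ge\ \tfrac12\|P\wedge P^-\| .
\end{equation}

Let $q_J(u)=J^{-1}\cos^2(\pi u/(2J))$ for $|u|\le J$, and $q_J(u)=0$ otherwise. This density is even and continuously differentiable. Its Fisher information is $I_J=\int(q_J')^2/q_J=\pi^2/J^2$.

\begin{lemma}\label{lem:shift}
If two translates of $q_J^{\otimes d}$ differ by a vector $\Delta$ with $\|\Delta\|_\infty\le J/2$, their overlap is at least $\frac12\exp(-I_J\|\Delta\|^2/2)$.
\end{lemma}

\begin{proof}
We have $\|\sqrt{q_J}-\sqrt{q_J}(\cdot-\Delta_j)\|_{L^2}^2\le\Delta_j^2\|(\sqrt{q_J})'\|_{L^2}^2=\Delta_j^2I_J/4$. The Hellinger affinity in coordinate $j$ is thus at least $1-\Delta_j^2I_J/8$. This is at least $e^{-\Delta_j^2I_J/4}$, because $\Delta_j^2I_J/8\le1/2$. Affinities multiply over coordinates.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(a) and (b)}\label{app:plane}

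Take two unit vectors that are constant on disjoint supports of size $\lfloor p/2\rfloor\ge p/3$, and use them as coordinates on their span. Let $S=\sqrt{s/3}\ge1$. In this plane, $\|v\|\le S$ implies $\|v\|_\infty\le\beta$ in the original coordinates.

(a) Use the uniform prior on two laws. The first is uniform on $\{(1,1),(1,-1)\}$, with $\mu=(1,0)$. The second is uniform on $\{(1,1),(-1,1)\}$, with $\mu=(0,1)$. Consider the two sequences in which all training points are $(1,1)$ and the test point is $\pm(1,-1)$. Each has mass $2^{-n-2}$ under both $P$ and $P^-$. Apply \eqref{eq:flip}.

(b) If $bs<12$, the claim follows from (a). Otherwise let $\sin\phi=1/S$, $\mu_\pm=(\cos\phi,\pm\sin\phi)$ and $J=bS$. Define a law centered at $\mu_\pm$ as follows.
\begin{itemize}
\item With probability $n/(n+1)$, let $v=(0,U)$ with $U\sim q_J$.
\item Otherwise, let $v$ be a uniform sign times $(0,\pm S)-\mu_\pm$.
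\end{itemize}
In the first case $|\mu_\pm^Tv|\le b$, and in the second $\mu_\pm^Tv=0$. In both, $\|v\|\le S$. Let $Q_\pm$ be the law of $z$ in the first case. Under the uniform prior,
\[
P\ge\frac1{4e(n+1)}\left(Q_+^n\otimes\delta_{(0,S)}+Q_-^n\otimes\delta_{(0,-S)}\right).
\]
The laws $Q_\pm$ are translates along one line by $2/S\le J/2$. By \eqref{eq:flip} and Lemma~\ref{lem:shift}, the error is at least
\[
\frac{\|Q_+^n\wedge Q_-^n\|}{4e(n+1)}\ge\frac1{8e(n+1)}\exp\left(-\frac{18\pi^2n}{b^2s^2}\right).
\]
This proves (b). \qed

\paragraph{Centered shifts.} Let $s\ge6$. Let $z=(1/\cos\phi,0)$ with probability $\cos^2\phi$, and $z=(0,\pm S)$ otherwise. The mean is $\mu_\pm$, and the shifts are orthogonal to it, with norm at most $S$. Under the uniform prior, \eqref{eq:flip} gives error at least $\frac12\sin^2\phi\cos^{2n}\phi=\frac3{2s}(1-3/s)^n$.

\subsection{Proof of Theorem \ref{thm:lower}(c)}

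Two tuples of vectors with the same Gram matrix differ by an orthogonal map. An orthogonally invariant law on tuples is therefore obtained from the law of its Gram matrix by a fixed Markov kernel. In particular, overlaps and inequalities between such laws can be checked on Gram matrices.

If $n>s^2/16$, the claim follows from (a), so assume $n\le s^2/16$. Let $k=2n+2$. Take $\mu$ uniform on the unit sphere of $\R^{k+1}\subseteq\R^p$, and $v$ uniform on the sphere of radius $\sqrt s$ in $\mu^\perp\cong\R^k$. Both $P$ and $P^-$ are orthogonally invariant in $\R^{k+1}$. Also $z_i^Tz_j=1+v_i^Tv_j$, and the diagonal of this matrix is constant.

Realize the $v_i$ in $\R^k$ and condition on $V=[v_1,\dots,v_n]$. Let $w=V(V^TV)^{-1}\one$, and let $u$ be the projection of $v_{n+1}$ on the column space of $V$. The last column of the Gram matrix, without its diagonal entry, is $V^T(w+u)$ under $P$ and $V^T(-w-u)$ under $P^-$. The density of $u$ is proportional to $(s-\|u\|^2)_+^{(k-n-2)/2}$, which is radial and nonincreasing. The overlap of the laws of $w+u$ and $-w-u$ is therefore $2\Pr[\omega_1\ge\|w\|/\sqrt s\mid V]$, where $\omega$ is an independent uniform unit vector in $\R^k$. By \eqref{eq:flip}, the error is at least
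\[
\Pr\big[\omega_1\ge\|w\|/\sqrt s\big].
\]

Each diagonal entry of $(V^TV)^{-1}$ is the inverse squared distance from one column to the span of the others. It has the law of $1/(sB)$, where $B\sim\mathrm{Beta}(\frac{k-n+1}2,\frac{n-1}2)$, or $B=1$ if $n=1$. Here $\E[1/B]=(k-2)/(k-n-1)\le2$. The off-diagonal entries have mean zero by sign symmetry. So $\E\|w\|^2\le2n/s$, and with probability at least $1/2$ we have $\|w\|/\sqrt s\le r:=2\sqrt n/s\le1/2$.

Write $\omega=g/\|g\|$ with $g$ standard Gaussian. The independent events $g_1\ge2r\sqrt k$ and $\sum_{j\ge2}g_j^2\le2k$ together imply $\omega_1\ge r$. The second has probability at least $1/2$. Since $k\le4n$, the error is at least $\frac14\Phi(-8n/s)\ge c\exp(-Cn^2/s^2)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}(d)}

We first treat a product model, in which the shifts need not be orthogonal to the mean.

\begin{lemma}\label{lem:prod}
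Let $J\ge4$ and $\eta\sim\cN(0,I_d)$. Let $z_i=\sin\eta+U_i$ for $i\le n+1$, where the sine acts on each coordinate and the $U_i\sim q_J^{\otimes d}$ are independent. Suppose that an algorithm maps $(z_1,\dots,z_n)$ to a function $h:\R^d\to[0,1]$ with $h(z)+h(-z)=1$. Suppose also that its output laws satisfy $D_2\le8\rho$ whenever one input is replaced. Then
\[
\E h(z_{n+1})\ge\tfrac14\exp\big(-2n^2I_J^2(e^{8\rho}-1)\big).
\]
\end{lemma}

\begin{proof}
We may assume that the output $O$ takes finitely many values. Indeed, the test point has a bounded density on $[-J-1,J+1]^d$ given $\eta$, and the admissible functions form a separable subset of $L^1$ of this box. Round $h$ to the nearest of the first $j$ members of a dense sequence. This is post-processing, and the error converges to the original one as $j\to\infty$.

Let $\pi_o(\eta)=\Pr[O=o\mid\eta]$. By privacy, each output has positive probability either on all inputs or on none, and we discard those of the second kind. Then $\pi_o$ is positive and continuously differentiable, with bounded gradient.

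\emph{Fisher information.} Fix $\eta$. The score $S_i$ of $z_i$ has independent centered coordinates $-\cos(\eta_j)q_J'(U_{ij})/q_J(U_{ij})$, so $\E S_iS_i^T\preceq I_J\,\mathrm{Id}$. Put
\[
A(o)=\nabla\log\pi_o(\eta)=\E\Big[\sum_{i\le n}S_i\,\Big|\,O=o\Big],\qquad\mathcal I=\E\|A(O)\|^2=\sum_{i\le n}\E[A(O)^TS_i].
\]
Let $O^i$ be the output when $z_i$ is replaced by an independent copy. It has the law of $O$ and is independent of $S_i$. So $A(O^i)^TS_i$ has mean zero and second moment at most $I_J\mathcal I$. Given all the inputs, the $\chi^2$ divergence of the law of $O$ from that of $O^i$ is at most $e^{8\rho}-1$. The Cauchy--Schwarz inequality gives $\E[A(O)^TS_i]\le\sqrt{(e^{8\rho}-1)I_J\mathcal I}$. Summing over $i$ yields
\[
\mathcal I\le\mathcal I_0:=n^2I_J(e^{8\rho}-1).
\]

\emph{Reflection of the posterior.} Let $\nu_o$ be the law of $\eta$ given $O=o$. Its density with respect to $\Gamma=\cN(0,I_d)$ is proportional to $\pi_o$. The Gaussian transport inequality \citep{Ta} and log-Sobolev inequality \citep{Gr} state that
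\[
W_2^2(\nu_o,\Gamma)\le2\,\mathrm{KL}(\nu_o\|\Gamma)\le\int\|\nabla\log\pi_o\|^2\,d\nu_o .
\]
Averaging over $O$ gives $\E W_2^2(\nu_O,\Gamma)\le\mathcal I_0$. Since $\Gamma$ is symmetric, $\nu_o$ is within $2W_2(\nu_o,\Gamma)$ of its reflection. Given $O=o$, we can thus couple $\eta$ with a vector $\eta'$ such that $-\eta'\sim\nu_o$, and overall $\E\|\eta-\eta'\|^2\le4\mathcal I_0$.

Let $e_o(\eta)=\E_U\,h_o(\sin\eta+U)$ be the error of output $o$ at $\eta$. It satisfies $e_o(-\eta')=1-e_o(\eta')$. Also $\|\sin\eta-\sin\eta'\|_\infty\le2\le J/2$. By Lemma~\ref{lem:shift} and Jensen's inequality,
\[
2\,\E e_O(\eta)=\E[e_O(\eta)+1-e_O(\eta')]\ge\tfrac12\E\,e^{-I_J\|\eta-\eta'\|^2/2}\ge\tfrac12e^{-2I_J\mathcal I_0}.\qedhere
\]
\end{proof}

The next lemma lets us restore exact orthogonality at the cost of a constant factor.

\begin{lemma}\label{lem:mask}
Let $k\ge2$, and let $\omega$ be a uniform unit vector in $\R^{k+2}$. Given $\omega$, let $\zeta_1,\dots,\zeta_k$ be independent and uniform in the unit ball of $\omega^\perp$. There is a probability law $Q$ on $(\R^{k+2})^k$, invariant under a sign change of any one vector, with the following property. For every fixed $w\in\R^k$ with $\|w\|\le1/k$, the law of $(\zeta_i+w_i\omega)_{i\le k}$ is at least $Q/4$.
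\end{lemma}

\begin{proof}
For $j\ge k$, the map $X\mapsto X^TX$ sends Lebesgue measure on $j\times k$ matrices to a multiple of $\det(G)^{(j-k-1)/2}\,dG$ on positive definite matrices \citep[Theorem 2.1.14]{Mu}. Here $j=\dim\omega^\perp=k+1$, so the exponent is zero. The Gram matrix of the $\zeta_i$ is thus uniform on
\[
\mathcal G=\{G\succ0:G_{ii}\le1\text{ for all }i\},
\]
and that of the $\zeta_i+w_i\omega$ is uniform on $\mathcal G+ww^T$. Since $ww^T\preceq k^{-2}I$, the latter set contains
\[
\mathcal G_0=\{G\succ k^{-2}I:G_{ii}\le1\text{ for all }i\}=k^{-2}I+(1-k^{-2})\mathcal G .
\]
The relative volume of $\mathcal G_0$ is $(1-k^{-2})^{k(k+1)/2}\ge1-\frac{k+1}{2k}\ge\frac14$. Let $Q$ be the orthogonally invariant law whose Gram matrix is uniform on $\mathcal G_0$. The law of $(\zeta_i+w_i\omega)_i$ is also orthogonally invariant, so it is at least $Q/4$. Changing the sign of one row and the matching column preserves the uniform law on $\mathcal G_0$, which gives the sign invariance.
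\end{proof}

\begin{proof}[Proof of part (d)]
Suppose first that $s<96$. Take $v=0$ and $\mu=\pm e_1$. The two datasets are $2n$ steps apart, so the output laws have KL divergence at most $4n^2\rho$. By \eqref{eq:h}, the average error is at least $\frac14e^{-4n^2\rho}$, which suffices. From now on, $s\ge96$.

\emph{Construction.} Set
\[
k=n+1,\quad d=\lceil p/2\rceil,\quad J=\sqrt{s/6},\quad\delta=\frac1{3k^2},\quad\sigma^2=\frac{1-2\delta^2}{d\,\E\sin^2\eta_1}\le\frac3d ,
\]
where $\eta\sim\cN(0,I_d)$. Let $\mu'=\sigma\sin\eta$, so that $\E\|\mu'\|^2=1-2\delta^2$. The prior draws $\eta$ conditioned on
\begin{equation}\label{eq:c1}
\delta^2\le1-\|\mu'\|^2\le3\delta^2,
\end{equation}
and an independent uniform unit vector $\omega\in\R^{k+2}$. Put $\delta_\eta=(1-\|\mu'\|^2)^{1/2}$. To generate a sample, draw $v'=\sigma U$ with $U\sim q_J^{\otimes d}$ conditioned on
\begin{equation}\label{eq:c2}
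|\mu'^Tv'|\le\delta^2,
\end{equation}
and draw an independent $\zeta$ uniform in the unit ball of $\omega^\perp$. Define
\[
\mu=(\mu',\ \delta_\eta\omega),\qquad v=\Big(v',\ \frac{\zeta}{\sqrt k}-\frac{\mu'^Tv'}{\delta_\eta}\,\omega\Big).
\]
Then $\|\mu\|=1$, $\mu^Tv=0$, and $v$ is symmetric.

The first block satisfies $\|v'\|_\infty\le\sigma J\le\beta$. We embed the second block isometrically in the remaining $\lfloor p/2\rfloor$ coordinates, by repeating each entry $\lfloor p/(2k+4)\rfloor\ge p/(8k)$ times and rescaling. The second block of $v$ has norm at most $2/\sqrt k$, so its embedded entries are at most $\sqrt{32/p}\le\beta$ in absolute value. The prior is therefore supported on $\fD_\infty(p,s,0)$.

\emph{Comparison with the product model.} The second block of $z_i$ is $(\zeta_i+w_i\omega)/\sqrt k$, where
\[
w_i=\sqrt k\,(\delta_\eta-\mu'^Tv_i'/\delta_\eta),\qquad|w_i|\le3\delta\sqrt k=k^{-3/2}.
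\]
The variables $\eta,v_1',\dots,v_k'$ determine $w$ and are independent of $(\omega,\zeta_1,\dots,\zeta_k)$. So Lemma~\ref{lem:mask} applies conditionally on them.

Define a reference experiment in which $\eta$ and the $v_i'$ are drawn without conditioning, and the second blocks are an independent draw from $Q$, divided by $\sqrt k$. Let $\mathrm{err}_{\rm ref}$ be the error of the algorithm in this experiment. Let $G$ be the event that \eqref{eq:c1} holds and that \eqref{eq:c2} holds for all $k$ samples. On $G$, conditioning only increases the density of $(\eta,v_1',\dots,v_k')$. The error under our prior is therefore at least
\begin{equation}\label{eq:comp}
\tfrac14\big(\mathrm{err}_{\rm ref}-\Pr\nolimits_{\rm ref}[G^c]\big).
\end{equation}

In the reference experiment, regard the second blocks of the training points as internal randomness. Average $h$ over the conditional law of the second block of the test point. This law is symmetric by the sign invariance of $Q$, so the resulting function $h'$ of the first block satisfies $h'(z')+h'(-z')=1$. Replacing one input takes two steps, so $D_2\le8\rho$. After rescaling by $\sigma$, Lemma~\ref{lem:prod} applies. Since $I_J=6\pi^2/s$ and $\rho\le1$, it gives
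\[
\mathrm{err}_{\rm ref}\ge\tfrac14\exp(-C_1n^2\rho/s^2)
\]
for a universal constant $C_1$.

The summands of $\|\mu'\|^2$ lie in $[0,\sigma^2]$. Given $\eta$, those of $\mu'^Tv'$ are independent, centered and bounded by $\sigma^2J$. Hoeffding's inequality and $d\sigma^4\le18/p$ give
\[
\Pr\nolimits_{\rm ref}[G^c]\le2e^{-2\delta^4/(d\sigma^4)}+2k\,e^{-\delta^4/(2d\sigma^4J^2)}\le2(k+1)\exp\left(-\frac{p}{486\,s\,k^8}\right).
\]
If $p\ge Csn^{10}$ with $C$ large enough, this is at most $\frac18e^{-C_1n^2}$. By \eqref{eq:comp}, the error is at least $\frac1{32}\exp(-C_1n^2\rho/s^2)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:tight}}

The upper bounds are Theorem~\ref{thm:upper}. For the lower bounds, let $L=\log(1/\gamma)$ and $1\le n\le c_0n_*$, where $c_0$ is a small universal constant. Since $s\le n_*$, the conditions on $p$ in Theorem~\ref{thm:lower} hold. At least one of the following cases occurs.
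\begin{itemize}
\item $n\le2c_0s\sqrt{L/\min\{\rho,1\}}$. Use part (d) if $\rho\le1$, and part (c) otherwise. The error is at least $c\gamma^{1/4}>\gamma$.
\item $n\le2c_0(1+b^2s^2)L$. If $b=0$, part (a) gives error at least $\gamma^{1/4}/4>\gamma$. If $b>0$, part (b) gives error at least $c\gamma^{1/4}/(s^2L)$. Since $L\le2\gamma^{-1/4}$, this exceeds $\gamma$ once $\gamma s^4$ is below a universal constant.
\end{itemize}
The sample complexity therefore exceeds $c_0n_*$. \qed

\end{document}
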